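\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eff}{\phi^{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ci}{\perp\!\!\!\perp}

\title{A short proof of the efficiency bound for weighted treatment effects
under two-phase sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-phase study, some confounders are measured only on a subsample, and
the precision attainable for a causal effect depends on how that subsample is
drawn. Harada and Taguri obtained the efficient influence function and the
semiparametric efficiency bound for propensity-score-weighted average
treatment effects in this setting. Their proof describes the tangent space,
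differentiates the target through its nuisance functions, and appeals to the
known solution of the full-data problem.

We give a self-contained proof that needs none of these steps. Once the
derivative of the weight function is replaced by a divided difference, the
influence function represents the change in the target between two
distributions exactly. This identity is checked by conditioning on the
covariates once under each distribution, and the pathwise derivative follows
from it by continuity. One explicit perturbation then establishes efficiency.
The proof covers every differentiable weight function, unbounded outcomes, and
both outcome-dependent and outcome-independent sampling.
\end{abstract}

\section{Introduction}

Adjustment for confounding often requires measurements that are too expensive
to take on a whole cohort. A two-phase design \cite{Neyman} takes them on a
subsample, chosen with probabilities that depend on cheaper variables. The
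semiparametric efficiency bound quantifies the resulting loss of precision,
and so it guides the choice of both the estimator and the sampling
probabilities.

Harada and Taguri \cite[Proposition~2]{HT} found this bound, together with the
efficient influence function (EIF), for weighted average treatment effects
(WATEs) whose weight is a differentiable function of the propensity score.
Wang et al.\ \cite{WSTM} had earlier treated the unweighted effect with a
parametric propensity model. The purpose of this paper is to prove the result
of Ref.~\cite{HT} more simply.

Three lines of earlier work are relevant. The first is the established
derivation, which has two stages. The full-data EIF is obtained by the method
of Hahn \cite{Hahn}: one factorizes the likelihood, differentiates the target
through each factor, and matches the result with an inner product. Crump et
al.\ \cite[Theorem~5.1]{Crump} did this for the WATE by expanding the inner
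product into sixteen terms; see Refs.~\cite{WLY,LLM} for recent treatments.
The full-data EIF is then carried over to the observed data by the
missing-data theory of Robins et al.\ \cite{RRZ}; see also Ref.~\cite{RvdL}.
The proof in Ref.~\cite{HT} follows this route and takes the full-data EIF
from Ref.~\cite{WLY}.

The second line consists of general shortcuts. Kennedy \cite{Kennedy} finds a
candidate by formal differentiation rules, to be confirmed through a
second-order remainder. Luedtke \cite{Luedtke} develops a chain rule over
differentiable building blocks. Chen et al.\ \cite{CKB} deduce pathwise
differentiability from Neyman orthogonality and smooth nuisance paths. Each of
these methods needs a derivative or a rate for the nuisance functions along a
submodel. Our argument needs only convergence in probability of the propensity
score, and uses no convergence of the outcome regressions.

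The third line, double robustness, is the closest in idea. For linear weights,
our key identity is the difference of the two known unbiasedness properties of
the doubly robust estimating function \cite{BR,TF}. Rotnitzky et al.\
\cite{RSR} used such properties to compute pathwise derivatives of parameters
with mixed bias. For nonlinear weights, such as the overlap weight \cite{LMZ},
the usual estimating function is not doubly robust. Our observation is that a
divided difference restores the missing property, in a form that suffices for
the proof.

The paper makes three contributions.
\begin{enumerate}
\item It gives an exact identity for the difference between the WATEs of two
distributions.
\item It deduces from this identity all of Proposition~2 of Ref.~\cite{HT},
working directly with the observed data. The full-data result is a special
case and is not used as an input.
\item It makes explicit the regularity required of submodels, and shows that
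the EIF does not depend on this choice.
\end{enumerate}

\section{Preliminaries}

\subsection{Weighted Treatment Effects under Two-Phase Sampling}
\label{sec:setting}

We adopt the setting of Ref.~\cite{HT}. Let $A\in\{0,1\}$ be the treatment,
$X=(V,W)$ the cheap and expensive covariates, and $Y^0,Y^1$ the potential
outcomes. Put $Y=AY^1+(1-A)Y^0$ and $Z=(A,X,Y)$. The phase-1 variable is
$S=(A,V,Y)$ under outcome-dependent sampling and $S=(A,V)$ otherwise; we use
only that $S$ is a function of $Z$. Units enter phase~2 independently, with
indicator $\delta$ and known probability
\[
 P(\delta=1\mid Z)=q(S)\ge q_{\min}>0 .
\]
The data are independent copies of $O=(S,\delta,\delta Z)$.

Suppose that $Y^a\ci A\mid X$ for $a=0,1$, and that $\pi(X)=P(A=1\mid X)$ lies
in $(c,1-c)$ for some $c>0$. The conditional mean and variance of $Y^a$ given
$X$, understood to be finite, are then
\[
 \mu_a(X)=E[Y\mid A=a,X],\qquad \sigma_a^2(X)=\Var(Y\mid A=a,X).
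\]
Write $\tau(X)=\mu_1(X)-\mu_0(X)$. We fix everywhere-defined versions of all
conditional expectations and usually omit the arguments $X$ and $S$.

Let $h:[0,1]\to[0,\infty)$ be differentiable, with $C_h=E[h(\pi)]>0$ and
$E[h(\pi)|Y^1-Y^0|]<\infty$. The WATE is
\[
 \tau_h=C_h^{-1}E[h(\pi)(Y^1-Y^0)]=C_h^{-1}E[h(\pi)\tau].
\]
The weights $1$, $\pi$, $1-\pi$ and $\pi(1-\pi)$ give the average effects in
the whole, treated, untreated and overlap populations. The model $\mathcal M$
consists of all distributions of $Z$ that arise under these assumptions.

\subsection{Semiparametric Theory}

Consider a submodel $\{P_\eps\}\subset\mathcal M$ with $P_0=P$, and let
$p_\eps$ be the induced density of $O$ with respect to a measure $\nu$. A
subscript $\eps$ marks quantities computed under $P_\eps$. The submodel is
differentiable in quadratic mean (DQM), with score $u(O)$, if
\begin{equation}\label{eq:dqm}
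 \eps^{-1}(\sqrt{p_\eps}-\sqrt p)\longrightarrow\tfrac12u\sqrt p
 \quad\text{in }L_2(\nu).
\end{equation}
Given a class of such submodels, called regular, the tangent space
$\mathcal T$ is the closed linear span of their scores in $L_2(P)$. The EIF is
the element $\phi\in\mathcal T$, necessarily unique, such that
\begin{equation}\label{eq:gradient}
 \frac{d}{d\eps}\tau_{h,\eps}\Big|_{\eps=0}=E[\phi u]
\end{equation}
along every regular submodel. Its variance is the semiparametric efficiency
bound \cite{BKRW,vdV}. We specify the class in Definition~\ref{def:regular},
and write $L_2^0(Z)$ for the mean-zero, square-integrable functions of $Z$.

\section{Semiparametric Efficiency Bound}\label{sec:bound}

Define
\begin{align*}
 \phi_F={}&C_h^{-1}h(\pi)\left\{\frac{A(Y-\mu_1)}{\pi}
   -\frac{(1-A)(Y-\mu_0)}{1-\pi}+\tau-\tau_h\right\}\\
 &+C_h^{-1}h'(\pi)(\tau-\tau_h)(A-\pi).
\end{align*}
As in Ref.~\cite{HT}, assume throughout that $E[\phi_F^2/q]<\infty$, and put
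\[
 g(S)=E[\phi_F\mid S],\qquad \eff=g+\frac{\delta}{q}(\phi_F-g).
\]

We modify $\eff$ by letting the propensity score vary and replacing $h'$ with
the slope of a secant. Let
\[
 h[r,e]=\frac{h(e)-h(r)}{e-r}\quad(e\ne r),\qquad h[r,r]=h'(r).
\]
For each $r$, the map $e\mapsto h[r,e]$ is continuous on $[0,1]$; this is
Carath\'eodory's formulation of differentiability \cite{Kuhn}. For
$e\in(0,1)$, set
\begin{align*}
 m_F(Z;e)={}&h(e)\left\{\frac{A(Y-\mu_1)}{e}
   -\frac{(1-A)(Y-\mu_0)}{1-e}+\tau-\tau_h\right\}\\
 &+h[\pi,e](\tau-\tau_h)(A-e),\\
 m(O;e)={}&\frac{\delta}{q}\,m_F(Z;e)+\left(1-\frac{\delta}{q}\right)C_hg.
\end{align*}
Here $\pi,\mu_a,\tau,\tau_h,C_h$ and $g$ always keep their values under $P$.
Thus $m(O;e)$ is continuous in $e$, and $m(O;\pi)=C_h\eff$.

\begin{proposition}[Secant identity]\label{prop:secant}
Let $\tilde P\in\mathcal M$, and mark its quantities by a tilde. If
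$\tilde m=m(O;\tilde\pi(X))$ is integrable under $P$ and $\tilde P$, then
\begin{equation}\label{eq:secant}
 \tilde C_h(\tilde\tau_h-\tau_h)=\tilde E[\tilde m]-E[\tilde m].
\end{equation}
\end{proposition}

The identity lets us treat the WATE like an ordinary mean. Accordingly, we ask
of a submodel the usual condition for differentiating a mean, a locally
bounded second moment. This takes the place of the differentiation under the
integral sign that is implicit in the word ``regular'' in Ref.~\cite{HT}.
Section~\ref{sec:further} shows that the choice loses nothing.

\begin{definition}[Regular submodel]\label{def:regular}
A DQM submodel is regular if $m_\eps=m(O;\pi_\eps(X))$ satisfies
$E[m_\eps^2]+E_\eps[m_\eps^2]=O(1)$ as $\eps\to0$.
\end{definition}

\begin{proposition}[Harada and Taguri \cite{HT}]\label{prop:main}
The WATE is pathwise differentiable at $P$, and its EIF is $\eff$. The
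efficiency bound $\mathcal V_h=\Var(\eff)$ satisfies
\begin{align}
 \mathcal V_h
 &=\Var(E[\phi_F\mid S])+E\left[\frac{\Var(\phi_F\mid S)}{q}\right]
   \label{eq:V1}\\
 &=\Var(\phi_F)+E\left[\left(\frac1q-1\right)\Var(\phi_F\mid S)\right],
   \label{eq:V2}
\end{align}
where
\begin{equation}\label{eq:VF}
\begin{split}
 \Var(\phi_F)={}&C_h^{-2}E\left[h(\pi)^2
   \left\{\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}\right\}\right]\\
 &+C_h^{-2}E\left[\{h(\pi)^2+h'(\pi)^2\pi(1-\pi)\}(\tau-\tau_h)^2\right].
\end{split}
\end{equation}
\end{proposition}

Each of the two defining properties of the EIF comes from one equation. The
derivative formula \eqref{eq:gradient} is the limit of \eqref{eq:secant}, with
$\tilde P=P_\eps$, after division by $\eps$. Membership in $\mathcal T$ comes
from
\begin{equation}\label{eq:score}
 \eff=E[k^*\mid O],\qquad k^*=g+\frac{\phi_F-g}{q},
\end{equation}
which exhibits $\eff$, up to a truncation, as the observed-data score of
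$(1+\eps k^*)\,dP$. Taking $q\equiv1$ shows that $\phi_F$ is the full-data
EIF. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Further Considerations on Regularity}\label{sec:further}

Nothing in this section is needed for the proof of
Proposition~\ref{prop:main}. We first note that some condition beyond DQM is
unavoidable. With a continuous outcome, add $\eps^{-3}$ to $Y^1$ with
probability $\eps^4$, independently of everything else. The resulting submodel
is DQM with score zero, yet $\tau_{h,\eps}=\tau_h+\eps$, so no function
satisfies \eqref{eq:gradient} along it.

The condition in Definition~\ref{def:regular} is mild. Suppose that $h$ is
Lipschitz, as are the four weights of Section~\ref{sec:setting}, and that one
positivity constant serves along the submodel. Then $|m_\eps|$ is at most a
constant multiple of $1+|Y|+|\mu_0|+|\mu_1|+|g|$, and it suffices that this
fixed function have a bounded second moment along the submodel. For a binary
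outcome this is automatic.

Finally, other conventions lead to the same answer, provided that they admit
the bounded linear perturbations of Lemma~\ref{lem:tilt} in the Appendix.

\begin{proposition}\label{prop:class}
Take any class of DQM submodels that contains those of Lemma~\ref{lem:tilt}.
Its tangent space is $\{E[k\mid O]:k\in L_2^0(Z)\}$. If the WATE has an EIF
relative to this class, that EIF is $\eff$.
\end{proposition}

\section{Discussion}

We have derived the efficiency bound of Ref.~\cite{HT} from the identities
\eqref{eq:secant} and \eqref{eq:score}. The likelihood is never factorized, no
score is split into components, no nuisance function is differentiated, and
there is no remainder to bound. The remaining steps are a passage to the limit
and a truncation. They justify operations that the usual derivation also needs
and performs formally. They do not require $h'$ to be continuous or bounded.

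The secant identity is a device for the proof. For nonlinear $h$, the slope
$h[\pi,e]$ involves the true propensity score; for the overlap weight it is
$1-\pi-e$. The identity therefore does not yield a doubly robust estimator.
We have not revisited the separate results of Ref.~\cite{HT} on particular
estimators and on optimal allocation.

\appendix
\section{Proofs and Derivations}\label{app:proofs}

The square-root factorization in \eqref{eq:quotient} and the use of linear
perturbations are classical \cite{BKRW,vdV}, and $k^*$ is the least favorable
direction familiar from missing-data theory \cite{RRZ,vdV}. We prove
everything that we use about them.

\subsection{Proof of Proposition~\ref{prop:secant}}

Under either distribution, $\delta/q$ has mean one given $Z$, so we may
replace $\tilde m$ by $m_F(Z;\tilde\pi)$. Now condition on $X$.

Under $\tilde P$, the factor $A-\tilde\pi$ has mean zero, and the two weighted
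residuals have means $\tilde\mu_1-\mu_1$ and $\tilde\mu_0-\mu_0$. Hence
\[
 \tilde E[\tilde m]=\tilde E[h(\tilde\pi)(\tilde\tau-\tau_h)]
 =\tilde C_h(\tilde\tau_h-\tau_h).
\]
Under $P$, the residuals have mean zero, and $A-\tilde\pi$ has mean
$\pi-\tilde\pi$. Hence
\[
 E[\tilde m]
 =E\bigl[\{h(\tilde\pi)+h[\pi,\tilde\pi](\pi-\tilde\pi)\}(\tau-\tau_h)\bigr]
 =E[h(\pi)(\tau-\tau_h)]=0.
\]
Subtracting gives \eqref{eq:secant}. \qed

\subsection{Proof of Proposition~\ref{prop:main}}

\paragraph{Variance formulas.}
The function $C_h\phi_F\in L_2(P)$ is the sum of three terms:
$h(\pi)(\tau-\tau_h)$, which has mean zero; $h'(\pi)(\tau-\tau_h)(A-\pi)$,
which has mean zero given $X$; and the residual term, which has mean zero
given $(A,X)$. They are therefore orthogonal, and adding their second moments
gives \eqref{eq:VF}. Given $S$, the function $\eff$ has mean $g$ and variance
$\Var(\phi_F\mid S)/q$. The law of total variance, applied to $\eff$ and then
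to $\phi_F$, gives \eqref{eq:V1} and \eqref{eq:V2}. In particular,
$\eff\in L_2(P)$.

\paragraph{Pathwise derivative.}
Take a regular submodel with score $u$. By \eqref{eq:dqm},
$\int|p_\eps-p|\,d\nu\to0$. Since $f(Z)$ and the observable $\delta f(Z)/q$
have the same mean under every distribution, $E_\eps[f]-E[f]\to0$ uniformly
over functions $f(Z)$ with a common bound. The choice
$f=(\pi_\eps-A)\operatorname{sign}(\pi_\eps-\pi)$ has $E_\eps[f]=0$ and
$E[f]=E|\pi_\eps-\pi|$, so $\pi_\eps\to\pi$ in $P$-probability. The choice
$f=h(\pi_\eps)$ then gives $C_{h,\eps}\to C_h$, and continuity in $e$ gives
$m_\eps\to C_h\eff$ in $P$-probability.

By Proposition~\ref{prop:secant},
\begin{equation}\label{eq:quotient}
 C_{h,\eps}\,\frac{\tau_{h,\eps}-\tau_h}{\eps}
 =\int m_\eps(\sqrt{p_\eps}+\sqrt p)\cdot
   \frac{\sqrt{p_\eps}-\sqrt p}{\eps}\,d\nu .
\end{equation}
The first factor is bounded in $L_2(\nu)$ by regularity. By \eqref{eq:dqm},
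the integral is thus $E[\xi_\eps u]+o(1)$, where
$\xi_\eps=\frac12m_\eps(1+\sqrt{p_\eps/p})$. The variables $\xi_\eps$ are
bounded in $L_2(P)$ and converge in probability to $C_h\eff$. The products
$\xi_\eps u$ are uniformly integrable by the Cauchy--Schwarz inequality, so
$E[\xi_\eps u]\to C_hE[\eff u]$. This proves \eqref{eq:gradient} with
$\phi=\eff$.

\paragraph{Membership in the tangent space.}
Because $\delta\ci Z\mid S$, every $k\in L_2^0(Z)$ satisfies
\begin{equation}\label{eq:condO}
 E[k\mid O]=\delta k+(1-\delta)E[k\mid S].
\end{equation}
Since $k^*\in L_2^0(Z)$ and $E[k^*\mid S]=g$, this gives \eqref{eq:score}.
Conditional expectation is continuous in $L_2$, so the following lemma shows
that $\eff\in\mathcal T$ and completes the proof.

\begin{lemma}\label{lem:tilt}
There is a dense subspace $\mathcal K\subset L_2^0(Z)$ of bounded functions
such that, for $k\in\mathcal K$ and small $\eps$, the distributions
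$dP_\eps=(1+\eps k)\,dP$ form a regular submodel with score $E[k\mid O]$.
\end{lemma}

\begin{proof}
Let $I=[c/3,1-c/3]$ and $R(X)=E[Y^2+\sup_{e\in I}m(O;e)^2\mid X]$. This is
finite almost surely, because $h$ and $h[\pi(x),\cdot\,]$ are bounded for each
$x$, and $Y$ and $g$ have finite second moments given $X$. Let $\mathcal K$
consist of the bounded $k\in L_2^0(Z)$ that vanish on $\{R>j\}$ for some $j$.
It is dense: any $k\in L_2^0(Z)$ is the $L_2$ limit of
$(k-E[k\mid B_j])\mathbf 1_{B_j}$, where $B_j=\{|k|+R\le j\}$.

Fix $k\in\mathcal K$ and its $j$, and let $|\eps k|\le1/2$. On $\{R>j\}$, the
conditional distribution given $X$ is unchanged, so we keep the potential
outcomes as they are. On $\{R\le j\}$, we draw them, independently of $A$
given $X$, from the distributions $P_\eps(Y\in\cdot\mid A=a,X)$, whose second
moments are at most $3j/c$. Moreover, $\pi_\eps\in I$, and $\pi_\eps\to\pi$
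uniformly, so that $C_{h,\eps}>0$ for small $\eps$. Thus
$P_\eps\in\mathcal M$.

The likelihood ratio of $O$ is exactly $1+\eps E[k\mid O]$. As $k$ is bounded,
\eqref{eq:dqm} holds with $u=E[k\mid O]$. Finally, $m_\eps=m_0=C_h\eff$ on
$\{R>j\}$, whence $E[m_\eps^2]\le j+E[m_0^2]$; and
$E_\eps[m_\eps^2]\le\frac32E[m_\eps^2]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:class}}

Write the score of a DQM submodel as $u=\delta k(Z)+(1-\delta)b(S)$, as one
can for any function of $O$. Then $q_{\min}E[k^2]\le E[u^2]<\infty$. The limit
argument following \eqref{eq:quotient}, with a fixed bounded $f(O)$ in place
of $m_\eps$, shows that $E_\eps[f]$ has derivative $E[fu]$ at zero. For $f=1$
this gives $E[u]=0$. For $f=(\delta-q)w(S)$ with arbitrary bounded $w$, we
have $E_\eps[f]=0$ for all $\eps$, and so
\[
 0=E[(\delta-q)u\mid S]=q(1-q)\{E[k\mid S]-b\}.
\]
By \eqref{eq:condO}, $u=E[k\mid O]$ with $k\in L_2^0(Z)$. Functions of this
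form make up a closed subspace, by the norm inequality above, and the scores
of Lemma~\ref{lem:tilt} are dense in it. It is therefore the tangent space of
the class. If $\phi$ is an EIF relative to the class, then $\phi-\eff$ lies in
this space and, by \eqref{eq:gradient}, is orthogonal to those dense scores.
Hence $\phi=\eff$. \qed

\end{document}
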